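\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Can}{2^{\N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dk}{d^{k}_{DS}}
\newcommand{\dw}{d^{\omega}_{DS}}
\newcommand{\savd}{\mathsf{savd}^k}
\newcommand{\eB}{\epsilon^k_{\mathrm{Borel}}}
\newcommand{\eA}{\epsilon^k_{\mathrm{all}}}
\newcommand{\tp}{\operatorname{top}}

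\title{A Characterization of Borel List Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar and Pabbaraju proved that PAC learning with lists of $k$ labels is possible exactly when the $k$-DS dimension is finite. Their learner orients an infinite hypergraph using Tychonoff's theorem. When the labels are real numbers, nothing ensures that the result is a measurable function of the sample.

We ask: which classes have a \emph{Borel} list learner? We extend the sequence of $k$-DS dimensions by one more term, the $\omega$-DS dimension, which characterizes Borel learning with countable lists. We prove that a measurable class has a Borel $k$-list learner if and only if its $k$-DS and $\omega$-DS dimensions are both finite. The case $k=1$ characterizes Borel multiclass learnability.

Up to absolute constants, requiring a Borel learner adds the $\omega$-DS dimension divided by the sample size to the optimal error rate, whatever the value of $k$. The new dimension is defined by Baire category, and probability cannot take its place: there is a class with no Borel learner on which every prior has Bayes error at most $1/(m+1)$ after $m$ examples.
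\end{abstract}

\section{Introduction}
\label{sec:intro}

One aim of learning theory is to read off from the combinatorics of a hypothesis class whether it can be learned. For two labels, the VC dimension does this \cite{BEHW89}. For arbitrary label spaces, the Daniely--Shalev-Shwartz (DS) dimension does \cite{DS14,BCD22}. Charikar and Pabbaraju \cite{CP23} extended the theory to learners that output $k$ candidate labels, where the right parameter is the $k$-DS dimension $\dk$. Recent work has sharpened the quantitative side: an expected error of $\dk/(m+1)$ is achievable from $m$ examples \cite{HMMS26,Pab26}.

The point of these dimensions is that they handle infinitely many labels. However, the passage from finite to infinite label spaces is nonconstructive. One finds a good orientation of each finite piece of the one-inclusion graph, and Tychonoff's theorem then supplies an orientation of the whole graph \cite[Appendix A]{CP23}. With real labels, this makes uncountably many coordinated choices. The resulting learner is a function in the sense of set theory, with no guarantee of measurability. If the labels are noisy, or the target is drawn from a prior, its probability of error need not even be defined.

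It is therefore natural to ask for a learner that is a Borel function of its input. This is a weak requirement. It allows any procedure built from continuous operations, exact comparisons, searches through countable sets and limits of sequences.

A seemingly unrelated question is what becomes of list learning at the end of the scale $k=1,2,3,\dots$, where lists may be countably infinite. For real labels, such a list still excludes nearly every candidate. We show that the two questions have the same answer. The only obstacle to Borel learning, beyond the $k$-DS dimension, is that of narrowing the label down to a countable set.

\section{Overview of results}
\label{sec:overview}

Throughout, the domain $\X$ and the label space $\Y$ are Polish spaces. The class $\Hc\subseteq\Y^\X$ is nonempty and \emph{measurable} in the standard sense of \cite[Definition 3.3]{BHM21}: it has the form $\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. We study two questions.
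\begin{enumerate}
\item \emph{Which classes have a Borel learner with lists of size $k$, or with countable lists?}
\item \emph{How much accuracy is lost by requiring the learner to be Borel?}
\end{enumerate}
We call a countable list an $\omega$-list, and we introduce a parameter $\dw=\dw(\Hc)$, the \emph{$\omega$-DS dimension} (Definition~\ref{def:omega}). Our main result is that, for every $k\in\N$,
\begin{align*}
\textit{Borel $\omega$-list learnability}\ &\Longleftrightarrow\ \dw<\infty,\\
\textit{Borel $k$-list learnability}\ &\Longleftrightarrow\ \dw<\infty\ \text{ and }\ \dk<\infty .
\end{align*}
The necessity of $\dk<\infty$ is \cite[Theorem 1]{CP23}. The next two theorems give the remaining implications.

\begin{theorem}[Finite $\omega$-DS dimension is necessary]
\label{thm:nec}
Suppose that $\dw=\infty$. For every Borel $\omega$-list learner, every $m\in\N$ and every $\eta>0$, there is a finitely supported realizable distribution on which the learner, given $m$ examples, has error at least $1-\eta$ with probability one.
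\end{theorem}

\begin{theorem}[Finiteness of the two dimensions is sufficient]
\label{thm:suf}
Suppose that $\dw<\infty$. Then some Borel $\omega$-list learner has expected error at most $\dw/(m+1)$ on every realizable distribution. If also $\dk<\infty$ for some $k\in\N$, then the following hold.
\begin{enumerate}
\item Some Borel $k$-list learner has expected error at most
\[
\frac{\dk+\dw}{m+1}
\]
on every realizable distribution.
\item Some Borel $k$-list learner has, with probability at least $1-\delta$, error $O(\beta)$ on every realizable distribution and error at most $\inf_{h\in\Hc}L_\D(h)+O(\sqrt\beta)$ on every distribution $\D$. Here $L_\D(h)$ is the error of $h$, and
\[
\beta=\frac{k^2(\dk+\dw+1)\log^2(2m)+\log(1/\delta)}{m}.
\]
\end{enumerate}
\end{theorem}

In particular, measurability never causes a moderate increase in list size. Either Borel learners succeed with exactly the same finite list sizes as unrestricted learners, or they fail even with countable lists.

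The effect on the error rate can be determined for each individual class. Let $\eB(m)$ be the minimax expected error of Borel $k$-list learners over realizable distributions. Let $\eA(m)$ be the same quantity for arbitrary $k$-list learners, taken over finitely supported realizable distributions so that it is always defined.

\begin{theorem}[The cost of being Borel is additive]
\label{thm:cost}
For all $k,m\in\N$,
\[
\max\left\{\eA(m),\ \frac13\min\Big\{1,\frac{\dw-1}{m+1}\Big\}\right\}
\ \le\ \eB(m)\ \le\ 3\,\eA(m)+\frac{\dw+2}{m+1}.
\]
Hence, if $\dw\ge2$, then $\eB(m)=\Theta\big(\eA(m)+\min\{1,\dw/m\}\big)$ with absolute constants.
\end{theorem}

Lower bounds in learning theory, including the one in \cite{CP23}, usually draw the target at random and show that the Bayes error is large. Our last theorem shows that this method cannot prove Theorem~\ref{thm:nec}. It also shows that the new dimension is not redundant.

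\begin{theorem}[Priors do not detect the obstruction]
\label{thm:prior}
There is a measurable class $\T$ with domain $\N$, a compact label space and DS dimension $1$, such that:
\begin{enumerate}
\item for every $m$ and every prior on realizable distributions, some Borel $1$-list learner has expected error at most $1/(m+1)$, averaged over the prior;
\item $\dw(\T)=\infty$, so every Borel $\omega$-list learner has worst-case expected error $1$.
\end{enumerate}
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the $\omega$-DS dimension and recalls what we need about finite orientations. Section~\ref{sec:nec} proves the lower bounds using a generic target. Section~\ref{sec:cover} shows that when $\dw=d$, one of any $d+1$ realizable labels can be computed from the others by a function from a fixed countable family of Borel functions.

Section~\ref{sec:orient} is the central step. It shows that every realizable sample has a canonical set of at most $d$ examples that generates all of its labels, and that this set can still be recognized when any other label is hidden. All but $d$ of the leave-one-out problems therefore take place in one common countable graph, which can be oriented in a Borel way. Section~\ref{sec:suf} derives the learning guarantees, and Section~\ref{sec:prior} proves Theorem~\ref{thm:prior}.

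\subsection{Other related work}

\paragraph{Measurability in learning.}
The VC theorem needs regularity assumptions on the class \cite{BEHW89,Pes11,KW24}. The issue here is different, since our classes satisfy the usual assumption and the difficulty lies in the learner. Measurable learners are a central concern in universal learning \cite{BHM21}, whose multiclass extension \cite{HMZ23} works with countably many labels. For a different learning problem, estimating the maximum, learnability can be independent of ZFC \cite{BHMSY19}, and Hart \cite{Har19} observed that the compression maps involved cannot be Borel. We know of no earlier characterization of Borel multiclass or list learnability.

\paragraph{Borel combinatorics.}
The closest work is Thornton's study of Borel orientations of graphs \cite{Tho20}. A class on two points is a bipartite graph, so this corresponds to samples with two points. Thornton constructs acyclic Borel graphs whose Borel orientations need any prescribed finite outdegree, or even uncountable outdegree, the latter by a category argument. He also analyzes countable orientability and reports a later dichotomy for it. In contrast with his finite examples, our results show that at the cost of $\dw$ mistakes, all Borel obstructions specific to a finite list size disappear.

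Our main tool from this area is the $\G_0$ dichotomy of Kechris, Solecki and Todorcevic \cite{KST99}, in a known version for sequences of graphs (see Miller \cite{Mil12}).

\paragraph{Menus and compression.}
Reducing the labels to a menu and then learning within it is the strategy of \cite{BCD22,CP23}. Our menus are countable, and the subsample that determines them is stable in a sense close to that of stable compression \cite{BHMZ20}. This is why the two dimensions add, with no logarithmic loss.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\paragraph{Notation.}
Let $\N=\{1,2,\dots\}$ and $\Z=\X\times\Y$, and fix a default label $y_\circ\in\Y$. For $\bx\in\X^n$, we regard $\Hc|_\bx$ as a subset of $\Y^n$. The subscript $-i$ deletes the $i$th entry of a sequence. Two vectors are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. We write $\Can$ for the Cantor space of infinite binary sequences, and $w|_s$ for the first $s$ bits of $w$. A set is \emph{meager} if it is a countable union of nowhere dense sets, and \emph{analytic} if it is a projection of a Borel set. Since $\Hc$ is measurable, the set $R_n\subseteq\Z^n$ of samples consistent with some $h\in\Hc$ is analytic.

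We use the following facts about Polish spaces \cite{Kec95}. A non-meager Borel set is comeager in some nonempty open set. Two disjoint analytic sets can be separated by a Borel set (Lusin). An injective Borel map on a Borel set has a Borel image and a Borel inverse (Lusin--Souslin). We also need a standard consequence of separation.

\begin{lemma}[Reflection]
\label{lem:reflect}
Let $P$ be Polish, and let $A\subseteq P$ and $Q_r\subseteq P^r$ $(r\in\N)$ be analytic. If $A^r\cap Q_r=\emptyset$ for all $r$, then some Borel $B\supseteq A$ satisfies $B^r\cap Q_r=\emptyset$ for all $r$.
\end{lemma}
\begin{proof}
Fix $r$. Suppose we have Borel sets $B_1,\dots,B_{j-1}\supseteq A$ such that $B_1\times\dots\times B_{j-1}\times A^{r-j+1}$ misses $Q_r$. The points $p$ for which $B_1\times\dots\times B_{j-1}\times\{p\}\times A^{r-j}$ meets $Q_r$ form an analytic set disjoint from $A$. Choose a Borel $B_j\supseteq A$ that avoids it. After $r$ steps, $B_1\times\dots\times B_r$ misses $Q_r$. Let $B$ be the intersection of the sets obtained for all $j$ and $r$.
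\end{proof}

\subsection{Dimensions and learnability}

\begin{definition}[Borel list learning]
For $k\in\N\cup\{\omega\}$, a \emph{$k$-list learner} $\A$ consists of a map $\Z^m\times\X\to\Y^k$ for each $m$, where $\Y^\omega=\Y^\N$. We identify a list with its set of entries and pad short lists with $y_\circ$. The learner is \emph{Borel} if these maps are Borel. Its \emph{error} on a distribution $\D$, given the sample $S$, is $\Pr_{(x,y)\sim\D}[y\notin\A(S,x)]$.

A Borel distribution $\D$ on $\Z$ is \emph{realizable} if $L_\D(h):=\Pr_{\D}[h(x)\ne y]$ vanishes for some $h\in\Hc$. The class is \emph{Borel $k$-list learnable} if some Borel $k$-list learner has the following property. For all $\epsilon,\delta>0$ there is $m_0$ such that, for all $m\ge m_0$ and all realizable $\D$, the error is at most $\epsilon$ with probability at least $1-\delta$ over $S\sim\D^m$.
\end{definition}

\begin{definition}[$k$-DS dimension \cite{CP23}]
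For $k\in\N$, the class $\Hc$ \emph{$k$-DS shatters} $\bx\in\X^d$ if there is a nonempty finite $F\subseteq\Hc|_\bx$ in which each vector has at least $k$ $i$-neighbors for each $i\in[d]$. The supremum of such $d$ is $\dk(\Hc)$. The DS dimension is the case $k=1$.
\end{definition}

To extend this to $k=\omega$, we index the vectors by the Cantor space and ask for neighbors inside every topologically non-negligible set of indices.

\begin{definition}[$\omega$-DS dimension]
\label{def:omega}
The class $\Hc$ \emph{$\omega$-DS shatters} $\bx\in\X^d$ if there is a Borel map $\phi:\Can\to\Y^d$ with values in $\Hc|_\bx$ such that, for every non-meager Borel set $B\subseteq\Can$ and every $i\in[d]$, the set $\phi(B)$ contains a pair of $i$-neighbors. The supremum of such $d$ is $\dw(\Hc)$, with value $0$ if no point is shattered.
\end{definition}

The points of a shattered sequence are distinct, and its subsequences are shattered. If $\Y$ is countable then $\dw=0$, because $\phi$ is constant on some non-meager Borel set. If $\Hc|_\bx$ contains a product of $d$ Cantor sets, then $\bx$ is shattered, by the Kuratowski--Ulam theorem. We will see in Proposition~\ref{prop:graph} that $\dw$ is at most the graph dimension.

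\subsection{One-inclusion graphs}

The \emph{one-inclusion graph} of $F\subseteq\Y^n$ has vertex set $F$. Its edges in direction $i$ are the equivalence classes of the relation of agreeing outside coordinate $i$. Edges in different directions are regarded as distinct. A \emph{$k$-list orientation} selects at most $k$ vertices from each edge. Its \emph{outdegree} is the maximum, over vertices $f$, of the number of edges that contain $f$ and do not select it. For finite nonempty $F$, the shifting average $k$-degree of \cite{CP23} is
\[
\savd(F)=\frac1{|F|}\sum_{e}\max\{|e|-k,0\},
\]
where $e$ ranges over the edges. The next two lemmas are known.

\begin{lemma}[{\cite[Theorem 1]{Pab26}}]
\label{lem:density}
For every $\bx\in\X^n$, every finite nonempty $F\subseteq\Hc|_\bx$ satisfies $\savd(F)\le\dk(\Hc)$.
\end{lemma}

\begin{lemma}[\cite{HLW94,HMMS26}]
\label{lem:flow}
Let $F\subseteq\Y^n$ be finite and let $D\ge0$ be an integer. If $\savd(W)\le D$ for all nonempty $W\subseteq F$, then $F$ has a $k$-list orientation of outdegree at most $D$.
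\end{lemma}
\begin{proof}
We may assume $D<n$. Join a source to each vertex with capacity $n-D$, each vertex to its $n$ edges with capacity $1$, and each edge to a sink with capacity $k$. Consider a cut, and let $W$ be the set of vertices of $F$ on its source side. Its capacity is at least
\[
(n-D)|F\setminus W|+\sum_e\min\{|e\cap W|,k\}\ \ge\ (n-D)|F\setminus W|+n|W|-D|W|=(n-D)|F|.
\]
So some integral flow saturates all arcs out of the source. Let each edge select the vertices that send it flow.
\end{proof}

\section{Finite \texorpdfstring{$\omega$}{omega}-DS dimension is necessary}
\label{sec:nec}

On a shattered sequence, a generic target defeats the learner at every unseen point.

\begin{lemma}
\label{lem:generic}
Suppose that $\Hc$ $\omega$-DS shatters $(x_1,\dots,x_d)$, and let $\A$ be a Borel $\omega$-list learner. There is $h\in\Hc$ such that $h(x_i)\notin\A(S,x_i)$ for every $i\in[d]$ and every sample $S$ labeled by $h$ whose points lie in $\{x_j:j\ne i\}$.
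\end{lemma}
\begin{proof}
Let $\phi$ witness the shattering. Fix $i\in[d]$, a finite sequence $J$ of indices from $[d]\setminus\{i\}$, and $p\in\N$. Let $B_{i,J,p}$ be the set of $w\in\Can$ for which $\phi(w)_i$ is the $p$th entry of
\[
\A\big((x_j,\phi(w)_j)_{j\in J},\,x_i\big).
\]
This set is Borel. On it, $\phi(w)_i$ is determined by $\phi(w)_{-i}$, so its image contains no pair of $i$-neighbors. Hence it is meager. There are countably many triples $(i,J,p)$, so by the Baire category theorem some $w$ lies in none of these sets. Take any $h\in\Hc$ whose restriction is $\phi(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Take a shattered sequence of length $d\ge m/\eta$, and label the uniform distribution on its points by the hypothesis from Lemma~\ref{lem:generic}. Every sample leaves at least $d-m$ points unseen, and the learner is wrong on all of them.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}]
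The inequality $\eB(m)\ge\eA(m)$ holds by definition. For the other term, let $d=\min\{\dw,m+2\}$ and assume $d\ge2$. Take a shattered sequence $(x_1,\dots,x_d)$. Put mass $1/(m+1)$ on each of $x_2,\dots,x_d$ and the rest on $x_1$. For each $i\ge2$,
\begin{equation}
\label{eq:unseen}
\Pr[\text{the test point is $x_i$ and is unseen}]=\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{3(m+1)}.
\end{equation}
A $k$-list learner is also an $\omega$-list learner, so on the target from Lemma~\ref{lem:generic} its expected error is at least $(d-1)/(3(m+1))$.
\end{proof}

\begin{remark}[Other notions of learner]
Randomization does not avoid these bounds in terms of $\dw$. Suppose that $\A$ is jointly Borel in its input and a random seed. The triples $(S,x,y)$ with $\Pr[y\in\A(S,x)]>0$ form a Borel set with countably many $y$ for each $(S,x)$. By the Lusin--Novikov theorem \cite{Kec95}, a deterministic Borel $\omega$-list learner lists all these labels, and we can apply Lemma~\ref{lem:generic} to it.

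The lemma also holds whenever the sets $B_{i,J,p}$ have the Baire property, since a non-meager set with this property contains a non-meager Borel set. This covers learners that are measurable for the $\sigma$-algebra generated by analytic sets. We make no claim about arbitrary universally measurable learners.
\end{remark}

\section{A covering lemma for countable lists}
\label{sec:cover}

We now draw a positive consequence from the absence of shattering.

\begin{lemma}[Covering lemma]
\label{lem:cover}
Let $d=\dw<\infty$. There is a countable family $\Gamma$ of Borel functions $\Z^d\times\X\to\Y$ such that every $S=((x_j,y_j))_{j\le d+1}\in R_{d+1}$ satisfies $y_i=g(S_{-i},x_i)$ for some $i\in[d+1]$ and some $g\in\Gamma$.
\end{lemma}

The proof uses an edge-colored graph on $\Can$. For $s\ge0$, fix a string $u_s\in\{0,1\}^s$ and a color $c_s\in\N$, such that for every color $c$ each finite binary string is a prefix of some $u_s$ with $c_s=c$. To arrange this, list all pairs of a string and a color so that the $s$th string has length at most $s$, and pad with zeros. The graph $\G$ has the edges
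\[
\{u_s0w,\ u_s1w\}\quad\text{of color }c_s,\qquad s\ge0,\ w\in\Can .
\]
Its finite version $T_s$ has vertex set $\{0,1\}^s$ and edges $\{u_t0v,u_t1v\}$ of color $c_t$, for $t<s$ and $v\in\{0,1\}^{s-t-1}$. Thus $T_{s+1}$ consists of two copies of $T_s$, distinguished by the last bit and joined by the edge $\{u_s0,u_s1\}$. By induction, each $T_s$ is a tree.

\begin{lemma}
\label{lem:edge}
Every non-meager Borel set $B\subseteq\Can$ contains an edge of $\G$ of each color.
\end{lemma}
\begin{proof}
There is a string $v$ such that $B$ is comeager among the extensions of $v$. Given $c$, choose $s$ with $c_s=c$ and $u_s$ extending $v$. The sets $\{w:u_s0w\in B\}$ and $\{w:u_s1w\in B\}$ are both comeager, so they intersect.
\end{proof}

The following is the $\G_0$ dichotomy for sequences of graphs \cite{KST99,Mil12}. A graph here is a symmetric irreflexive relation. Appendix~\ref{app:g0} contains a proof.

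\begin{proposition}
\label{prop:g0}
Let $G_1,G_2,\dots$ be analytic graphs on a Polish space $P$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $P$ is a countable union of Borel sets, each of which is independent in some $G_c$.
\item[(b)] There is a continuous map $\Phi:\Can\to P$ that, for every $c$, sends each edge of $\G$ of color $c$ to an edge of $G_c$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $P=\Z^{d+1}$. For $i\in[d+1]$, let $N_i$ be the Borel graph that joins two samples if they have the same sequence of points and their label vectors are $i$-neighbors. Apply Proposition~\ref{prop:g0} to the analytic graphs $G_c=N_{\min\{c,d+1\}}\cap(R_{d+1}\times R_{d+1})$.

Suppose that (b) holds. Every $w\in\Can$ lies on the edge of $\G$ that flips its first bit, so $\Phi$ takes values in $R_{d+1}$. The sequence of points of $\Phi(w)$ does not change along edges. Since each $T_s$ is connected, all eventually zero sequences lie in one component of $\G$, and these sequences are dense. By continuity, all the samples $\Phi(w)$ have the same sequence of points $\bx$. By Lemma~\ref{lem:edge}, the labels of $\Phi$ witness that $\bx$ is $\omega$-DS shattered. This contradicts $\dw=d$.

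So (a) holds. Let $B$ be one of its pieces. For some $i$, the analytic set $B\cap R_{d+1}$ is independent in $N_i$. By Lemma~\ref{lem:reflect}, it lies in a Borel set $B'$ that is independent in $N_i$. The map $S\mapsto(S_{-i},x_i)$ is injective on $B'$. By the Lusin--Souslin theorem, $y_i$ is given on $B'$ by a Borel function of $(S_{-i},x_i)$ with Borel domain. Extend this function by $y_\circ$, and let $\Gamma$ contain one such function for each piece.
\end{proof}

The dichotomy also gives a combinatorial way to bound $\dw$. Recall that the \emph{graph dimension} is the supremum of the $d$ for which some $\Hc|_\bx\subseteq\Y^d$ contains a vector $f$ and, for every $J\subseteq[d]$, a vector that differs from $f$ exactly on $J$.

\begin{proposition}
\label{prop:graph}
If $\Hc$ $\omega$-DS shatters $\bx\in\X^d$, then $\Hc|_\bx$ has a nonempty subset in which every vector has infinitely many $i$-neighbors for every $i\in[d]$. In particular, $\dw$ is at most the graph dimension.
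\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:g0} with $P=\Y^d$, where $G_c$ joins $\min\{c,d\}$-neighbors in $\Hc|_\bx$. Alternative (a) is impossible, since some piece would have a non-meager preimage under the witness $\phi$. Let $\Phi$ be as in (b).

For each $c$ and $t$, the sequences that extend some $u_s$ with $s\ge t$ and $c_s=c$ form a dense open set. Let $B$ consist of the $w$ all of whose finite modifications lie in all of these sets. Then $B$ is comeager, and each $w\in B$ is a limit of its color-$i$ neighbors in $\G$, which also lie in $B$. Hence every vector of $\Phi(B)$ is a limit of its $i$-neighbors in $\Phi(B)$, and so has infinitely many. For the last assertion, start at any $f\in\Phi(B)$ and change the coordinates in $J$ one at a time.
\end{proof}

\section{Borel list orientations with bounded outdegree}
\label{sec:orient}

An orientation is a rule for predicting one coordinate of a vector from the others. In this section we turn orientations of finite subclasses into a single Borel rule.

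\begin{theorem}
\label{thm:orient}
Let $d=\dw<\infty$, let $k,n\in\N$, and let $D\ge0$ be an integer. Suppose that for every sequence $\bx$ of $n$ distinct points, every finite subset of $\Hc|_\bx$ has a $k$-list orientation of outdegree at most $D$. Then there are Borel maps $\mu_1,\dots,\mu_n:\X^n\times\Y^{n-1}\to\Y^k$ such that
\[
\big|\{i\in[n]:y_i\notin\mu_i(\bx,y_{-i})\}\big|\le D+d
\]
for every such $\bx$ and every $y\in\Hc|_\bx$. For $\omega$-lists, the bound $d$ is achievable with no assumption on finite subsets.
\end{theorem}

\subsection{A stable generating set}

Let $\Gamma$ be the family from Lemma~\ref{lem:cover}. Given $\bx\in\X^n$, consider the countably many operations on $\Y$ of the form
\[
(b_1,\dots,b_d)\mapsto g\big((x_{j_1},b_1),\dots,(x_{j_d},b_d),\,x_j\big),\qquad g\in\Gamma,\quad j_1,\dots,j_d,j\in[n].
\]
When $d=0$, these are constants. For $I\subseteq[n]$ and labels $y_I=(y_i)_{i\in I}$, the \emph{menu} $M_I=M_I(\bx,y_I)$ is the smallest subset of $\Y$ that contains $y_\circ$ and these labels and is closed under the operations.

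Enumerate, with repetitions allowed, the formal expressions built from the operations, the constant $y_\circ$ and variables indexed by $I$. The enumeration does not depend on $(\bx,y_I)$. Evaluating the expressions gives Borel functions $t^I_1,t^I_2,\dots$ of $(\bx,y_I)$ with
\[
M_I=\{t^I_b(\bx,y_I):b\in\N\}.
\]
Say that $I$ \emph{generates} $J\subseteq[n]$ if $y_j\in M_I$ for all $j\in J$. In that case $M_J\subseteq M_I$. Fix a linear order on the subsets of $[n]$ of size at most $d$. The \emph{base} of $J$ is the first such set that is contained in $J$ and generates $J$, if one exists. It depends only on $\bx$ and $y_J$.

\begin{lemma}
\label{lem:base}
Let $y\in\Hc|_\bx$. Then $[n]$ has a base $I^*$, and $I^*$ is also the base of $[n]\setminus\{i\}$ for every $i\notin I^*$.
\end{lemma}
\begin{proof}
Let $I$ be a smallest set that generates $[n]$. If $|I|>d$, apply Lemma~\ref{lem:cover} to $d+1$ of the examples indexed by $I$. This gives $i\in I$ with $y_i\in M_{I\setminus\{i\}}$. Then $M_{I\setminus\{i\}}=M_I$, contradicting minimality. So $|I|\le d$, and the base $I^*$ exists.

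Now let $i\notin I^*$. Certainly $I^*$ generates $[n]\setminus\{i\}$. Any set $I$ that generates $[n]\setminus\{i\}$ generates $I^*$, so $M_I\supseteq M_{I^*}$ and $I$ generates $[n]$. Such a set cannot precede $I^*$.
\end{proof}

\subsection{Orienting the menu}

For a countable graph with a given enumeration, compactness can be used in a Borel way. A \emph{marking} is a function $\sigma:\N^n\times[n]\to\{0,1\}$ such that each line of $\N^n$ in direction $i$ contains at most $k$ points $a$ with $\sigma(a,i)=1$. It is \emph{good} for $V\subseteq\N^n$ if every $a\in V$ has $\sigma(a,i)=0$ for at most $D$ values of $i$. We regard both $V$ and $\sigma$ as infinite binary sequences.

\begin{lemma}
\label{lem:select}
There is a Borel map $V\mapsto\sigma_V$ from subsets of $\N^n$ to markings, such that $\sigma_V$ is good for $V$ whenever every finite subset of $V$ has a $k$-list orientation of outdegree at most $D$.
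\end{lemma}
\begin{proof}
The pairs $(V,\sigma)$ in which $\sigma$ is a good marking for $V$ form a compact set, since any violation is witnessed by finitely many bits. Let $\sigma_V$ be the lexicographically least good marking, or the zero marking if there is none. For each finite string $p$, the set of $V$ that have a good marking beginning with $p$ is compact. Each bit of $\sigma_V$ is determined by membership in finitely many of these sets, so the map is Borel.

If a finite set $W\subseteq V$ has an orientation of outdegree at most $D$, then extending it by zeros gives a good marking for $W$. If this holds for all finite $W$, compactness gives a good marking for $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
Realizability is only an analytic condition, so we first relax it. Let $Q_r$ consist of the $r$-tuples of samples in $\Z^n$ that have the same sequence of points, and whose set of label vectors has no $k$-list orientation of outdegree at most $D$. Membership in $Q_r$ depends only on which entries are equal, so $Q_r$ is Borel. By Lemma~\ref{lem:reflect}, there is a Borel set $\overline R\subseteq\Z^n$ that contains all realizable samples with distinct points and satisfies $\overline R^{\,r}\cap Q_r=\emptyset$ for all $r$.

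Fix $I$ and $(\bx,y_I)$, and write $t_b=t^I_b(\bx,y_I)$. The \emph{name} of a label in $M_I$ is the least $b$ for which $t_b$ equals that label. Define
\[
V_I(\bx,y_I)=\big\{a\in\N^n:\ \text{every $a_j$ is a name, and }((x_j,t_{a_j}))_{j\le n}\in\overline R\big\}.
\]
This is a Borel function of $(\bx,y_I)$. Distinct names denote distinct labels, so replacing names by labels preserves one-inclusion graphs. By the choice of $\overline R$, every finite subset of $V_I(\bx,y_I)$ therefore has a $k$-list orientation of outdegree at most $D$.

The list $\mu_i(\bx,y_{-i})$ is computed as follows.
\begin{enumerate}
\item Find the base $I$ of $[n]\setminus\{i\}$. If there is none, output $y_\circ$.
\item Form $V=V_I(\bx,y_I)$ and the marking $\sigma_V$ of Lemma~\ref{lem:select}.
\item For each $j\ne i$, find the name $a_j$ of $y_j$.
\item Output, in increasing order of $b$, the labels $t_b$ with $\sigma_V\big((a_1,\dots,a_{i-1},b,a_{i+1},\dots,a_n),i\big)=1$.
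\end{enumerate}
Each step evaluates Borel functions or tests countably many Borel conditions, so $\mu_i$ is Borel. It outputs at most $k$ labels because $\sigma_V$ is a marking.

Let $\bx$ have distinct points, let $y\in\Hc|_\bx$, and let $I^*$ be the base of $[n]$. By Lemma~\ref{lem:base}, Step 1 finds $I^*$ for every $i\notin I^*$. All these predictions therefore use the same names, the same set $V$ and the same good marking $\sigma_V$. The vector $a$ of names of $y$ belongs to $V$, and for $i\notin I^*$ the prediction contains $y_i$ whenever $\sigma_V(a,i)=1$. So there are at most $D$ mistakes outside $I^*$, and at most $d$ inside it.

For $\omega$-lists, output the whole menu $(t_b)_{b\in\N}$ after Step 1. It contains $y_i$ whenever $i\notin I^*$.
\end{proof}

\section{Finiteness of the two dimensions is sufficient}
\label{sec:suf}

\begin{lemma}
\label{lem:loo}
Let $d=\dw<\infty$. If the hypothesis of Theorem~\ref{thm:orient} holds with the same $D$ for all $n\le m+1$, then some Borel $k$-list learner has expected error at most $(D+d)/(m+1)$ from $m$ examples of any realizable distribution. For $\omega$-lists, the bound $d/(m+1)$ needs no further hypothesis.
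\end{lemma}
\begin{proof}
Fix a Borel linear order on $\X$, using a Borel injection into $\mathbb R$. If the test point occurs in the sample, output its first observed label. Otherwise, sort the distinct points of the sample together with the test point into a sequence $\bx$. Give each sample point its first observed label, and output $\mu_i(\bx,y_{-i})$, where $i$ is the position of the test point. This rule is Borel.

Consider a realizable sequence of $m+1$ examples, and predict each from the other $m$. Repeated points are predicted correctly. The other predictions concern distinct coordinates of one and the same pair $(\bx,y)$, so at most $D+d$ of them fail, or at most $d$ for $\omega$-lists. For i.i.d.\ examples, all $m+1$ predictions have the same probability of failure.
\end{proof}

The lemma gives the first assertion of Theorem~\ref{thm:suf} directly. Item 1 follows as well, since Lemmas~\ref{lem:density} and~\ref{lem:flow} allow $D=\dk$. By Markov's inequality, these bounds imply Borel learnability, which completes the characterization.

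\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
Assume $\dw<\infty$. We bound $D$ by the random-target argument of \cite{DS14,CP23}. Let $\bx$ consist of $n\le m+1$ distinct points, and let $F\subseteq\Hc|_\bx$ be finite and nonempty. Put mass $1/(m+1)$ on each of $x_2,\dots,x_n$ and the rest on $x_1$, and draw the target uniformly from $F$.

Fix the unlabeled sample and an unseen test point $x_i$. All targets in an edge $e$ of direction $i$ give the learner the same input, so any $k$-list learner fails on at least $\max\{|e|-k,0\}$ of them. The edges in direction $1$ contribute at most $1$ to $\savd(F)$. Summing over the other directions and using \eqref{eq:unseen},
\[
\eA(m)\ge\frac{\savd(F)-1}{3(m+1)}.
\]
By Lemma~\ref{lem:flow}, we may apply Lemma~\ref{lem:loo} with $D=\lceil3(m+1)\eA(m)+1\rceil$. This gives the stated bound.
\end{proof}

\subsection{Borel sample compression}

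\begin{proof}[Proof of item 2 of Theorem~\ref{thm:suf}]
We follow the voting argument of \cite[Section 7.1]{CP23} and check that it preserves measurability. Let $\A$ be the learner from item 1, and set
\[
q=2(k+1)(\dk+\dw+1),\qquad l=\lceil6(k+1)\log(2m)\rceil,\qquad r=ql.
\]
The claimed bounds are trivial if $r>m/2$ or $\beta>1$, so assume otherwise. Given samples $S_1,\dots,S_l$ of size $q$, their \emph{vote} at $x$ consists of the labels that belong to more than $kl/(k+1)$ of the lists $\A(S_j,x)$. There are at most $k$ such labels, since the lists have $kl$ entries in total. Ordering them by first appearance makes the vote a Borel function.

Every nonempty realizable sample $S'$ of size at most $m$ is predicted correctly by the vote of some $l$ sequences of its examples. Indeed, $\A$ has expected error at most $1/(2(k+1))$ when trained on $q$ draws from any distribution on $S'$. By the minimax theorem for finite games, there is a distribution over sequences of $q$ examples from $S'$ under which $\A$ misses each example of $S'$ with probability at most $1/(2(k+1))$. Draw $l$ such sequences independently. By a Chernoff bound, a given example is missed at least $l/(k+1)$ times with probability at most $\exp(-l/(6(k+1)))\le1/(2m)$. A union bound gives the required vote.

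On input $S$, our learner tries all $m^r$ sequences of indices and returns the first vote with the least empirical error. This finite search is Borel. For any $h\in\Hc$, apply the previous paragraph to the examples that $h$ labels correctly. It follows that the learner's empirical error is at most the empirical error $L_S(h)$ of $h$.

Let $\widehat L$ be the learner's empirical error on the unselected examples. The compression bound of \cite[Appendix B.2]{CP23} applies to any list predictor that is reconstructed from $r\le m/2$ selected examples. It states that, with probability at least $1-\delta/2$, the true error is at most
\[
\widehat L+\sqrt{\frac{4\widehat L\log(2m^r/\delta)}{m}}+\frac{8\log(2m^r/\delta)}{m}.
\]
Here $\log(2m^r/\delta)/m=O(\beta)$. In the realizable case, $\widehat L=0$. In general, fix $h$ whose error is within $1/m$ of the infimum. Then $\widehat L\le L_S(h)+2r/m$, and Hoeffding's inequality gives $L_S(h)\le L_\D(h)+\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. Both bounds follow.
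\end{proof}

\section{Priors do not detect the obstruction}
\label{sec:prior}

To prove Theorem~\ref{thm:prior}, we turn the graph $\G$ itself into a hypothesis class. The finite stages are in the spirit of the tree example of \cite{BCD22}.

For $v\in\{0,1\}^s$ and $i\in\N$, let $f_v(i)$ be the component of $v$ in the forest obtained from $T_s$ by deleting all edges of color $i$. Thus $f_v(i)=f_{v'}(i)$ exactly when the path from $v$ to $v'$ avoids color $i$. Let $\T_s=\{f_v:v\in\{0,1\}^s\}$, and let $\Y_s$ be the finite set of all subsets of $\{0,1\}^s$. Define
\[
\Y=\prod_{s\ge0}\Y_s,\qquad h_w(i)=\big(f_{w|_s}(i)\big)_{s\ge0},\qquad \T=\{h_w:w\in\Can\}.
\]
The map $(w,i)\mapsto h_w(i)$ is continuous, so $\T$ is measurable. We call the entry of a label in $\Y_s$ its \emph{$s$th digit}.

Deleting the last bit maps each edge of $T_{s+1}$ to a single vertex or to an edge of $T_s$ of the same color. Hence, if $h_w(i)$ and $h_{w'}(i)$ agree in some digit, they agree in all earlier digits.

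\begin{lemma}
\label{lem:tree}
The class $\T_s$ has DS dimension at most $1$. For every finite $I\subseteq\N$, the set $\T_s|_I$ has a $1$-list orientation of outdegree at most $1$.
\end{lemma}
\begin{proof}
Root $T_s$ arbitrarily. The vertices that realize a pattern $f\in\T_s|_I$ form a component of $T_s$ with the colors in $I$ deleted. Let $\tp(f)$ be the vertex of this component nearest the root. Similarly, a one-inclusion edge $e$ in direction $i$ corresponds to a component with the colors in $I\setminus\{i\}$ deleted, and we define $\tp(e)$ in the same way. Let $e$ select the pattern of $\tp(e)$.

If $\tp(f)$ is not the root, the tree edge to its parent has a color in $I$. Call this direction \emph{exceptional} for $f$. Let $e$ be the one-inclusion edge through $f$ in a direction that is not exceptional. The parent edge of $\tp(f)$, if there is one, is also deleted when forming the component of $e$. So $\tp(e)=\tp(f)$. It follows that $e$ selects $f$, and that every other pattern in $e$ has a strictly deeper top.

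Each pattern has at most one exceptional direction, so the outdegree is at most $1$. If $|I|\ge2$, then in any nonempty set of patterns, one with the deepest top has no neighbor in a non-exceptional direction. Hence $I$ is not DS shattered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
\emph{The dimensions.} Let $\{w,w'\}$ be an edge of $\G$ of color $i$. For each $s$, the strings $w|_s$ and $w'|_s$ are either equal or joined by an edge of color $i$, and the latter holds for large $s$. So $h_w$ and $h_{w'}$ differ exactly at $i$. By Lemma~\ref{lem:edge}, the map $w\mapsto(h_w(1),\dots,h_w(d))$ witnesses $\omega$-DS shattering for every $d$. Thus $\dw(\T)=\infty$, and item 2 follows from Theorem~\ref{thm:nec}.

The DS dimension is at least $1$ because $|\T|\ge2$. Suppose that a finite subclass DS shatters two points. For large $s$, the distinct labels it uses at each point have distinct $s$th digits. Then $\T_s$ DS shatters the same points, contradicting Lemma~\ref{lem:tree}.

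\emph{The Bayes error.} A prior is a Borel probability measure on distributions that is concentrated on realizable ones. Draw $\D$ from the prior, and then draw $(S,(x,y))\sim\D^{m+1}$. Let $\nu=\nu_{S,x}$ be a Borel version of the conditional law of $y$ given $(S,x)$. Let $p_s(\nu)$ be the largest probability under $\nu$ of a prefix consisting of digits $0,\dots,s$.

Fix $s$. Lemma~\ref{lem:tree} and the leave-one-out argument of Lemma~\ref{lem:loo} give a rule that predicts the $s$th digit of $y$ with expected error at most $1/(m+1)$ on every realizable distribution. It reads only points and $s$th digits, which range over a countable set, so it is Borel. Together with $x$, the $s$th digit determines the earlier ones. Therefore
\[
\mathbb E[p_s(\nu)]\ge1-\frac1{m+1}\qquad\text{for every }s.
\]
The numbers $p_s(\nu)$ decrease to a limit $p(\nu)$, which satisfies the same inequality by bounded convergence.

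The prefixes of probability at least $p(\nu)$ form a finitely branching tree with nodes at every level. By K\H{o}nig's lemma it has an infinite branch. Let $\hat y(S,x)$ be the lexicographically least one. A prefix lies on an infinite branch exactly when it has extensions in the tree at all later levels, which is a Borel condition. Hence $\hat y$ is Borel. By continuity of measure, $\nu(\{\hat y\})\ge p(\nu)$, and so
\[
\Pr[y=\hat y(S,x)]\ge\mathbb E[p(\nu)]\ge1-\frac1{m+1}.\qedhere
\]
\end{proof}

Restricting $\T$ to the domain $[d]$ gives a class with DS dimension $1$ and $\omega$-DS dimension $d$. For $2\le d\le m$, its optimal error is at most $1/(m+1)$ for unrestricted learners, and is $\Theta(d/m)$ for Borel learners with any list size.

\appendix
\section{The dichotomy for sequences of graphs}
\label{app:g0}

We prove Proposition~\ref{prop:g0}. The argument is Miller's classical proof of the $\G_0$ dichotomy \cite{Mil12}, in a formulation with small and large sets due to Bernshteyn.

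Assume that (a) fails. Then every $G_c$ is nonempty, so it is the image of a continuous map $\gamma_c:\N^\N\to P^2$. Fix complete compatible metrics on $P$ and $\N^\N$.

A \emph{copy} $\xi$ of $T_s$ assigns a point $\xi(v)\in P$ to each vertex $v$ and a witness $\xi(t,v)\in\N^\N$ to each edge $\{u_t0v,u_t1v\}$, such that
\begin{equation}
\label{eq:copy}
\gamma_{c_t}(\xi(t,v))=\big(\xi(u_t0v),\,\xi(u_t1v)\big).
\end{equation}
The copies form a closed subset $\Xi_s$ of a finite product of Polish spaces. A copy of $T_{s+1}$ has two \emph{halves} in $\Xi_s$, one for each value of the last bit. For a Borel set $U\subseteq\Xi_s$, let $U^+$ be the Borel set of copies of $T_{s+1}$ with both halves in $U$. Write $U(v)$ and $U(t,v)$ for the coordinate projections of $U$. They are analytic.

Call $U$ \emph{tiny} if $U(v)$ is independent in $G_c$ for some vertex $v$ and some color $c$. Call $U$ \emph{large} if it is not covered by countably many tiny Borel sets. By assumption, $\Xi_0=P$ is large.

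\begin{lemma}
If $U\subseteq\Xi_s$ is large, then so is $U^+$.
\end{lemma}
\begin{proof}
Suppose that $U^+$ is covered by Borel sets $W_1,W_2,\dots$, where $W_j(v_jb_j)$ is independent in $G_{i_j}$ for some $v_j\in\{0,1\}^s$, bit $b_j$ and color $i_j$. By Lemma~\ref{lem:reflect}, there is a Borel set $B_j\supseteq W_j(v_jb_j)$ that is independent in $G_{i_j}$. The set
\[
U'=\{\xi\in U:\xi(v_j)\notin B_j\text{ for all }j\}
\]
is obtained from $U$ by removing countably many tiny Borel sets, so it is not tiny. Hence there are $\xi_0,\xi_1\in U'$ with $(\xi_0(u_s),\xi_1(u_s))\in G_{c_s}$. Together with a witness for this edge, they form an element of $U^+$, which lies in some $W_j$. Then $\xi_{b_j}(v_j)\in B_j$, a contradiction.
\end{proof}

Any countable Borel partition of a large set has a large piece. By separability, we can therefore choose large Borel sets $U_s\subseteq\Xi_s$ such that $U_{s+1}\subseteq U_s^+$ and all projections of $U_s$ have diameter at most $2^{-s}$. For each bit $b$, we have $U_{s+1}(vb)\subseteq U_s(v)$ and $U_{s+1}(t,vb)\subseteq U_s(t,v)$.

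Choose $\xi_s\in U_s$ for every $s$, and define $\Phi(w)=\lim_s\xi_s(w|_s)$. The limit exists and lies in the closure of $U_s(w|_s)$ for every $s$, so $\Phi$ is continuous. For an edge $\{u_t0w,u_t1w\}$ of $\G$, the witnesses $\xi_s(t,w|_{s-t-1})$ likewise converge to some $\alpha\in\N^\N$. Taking limits in \eqref{eq:copy} gives
\[
\big(\Phi(u_t0w),\,\Phi(u_t1w)\big)=\gamma_{c_t}(\alpha)\in G_{c_t}.
\]
Thus (b) holds. \qed

\end{document}
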